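# Spurious Factors in Covariance Structure Estimation: A Sharp Threshold for Spike and Slab Posteriors and Their Laplace Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

The theory of spike and slab priors for sparse covariance matrices confines the eigenvalues to an interval $[1/\tau,\tau]$, whereas implementations set $\tau=\infty$. We ask whether this changes the structure that the posterior learns. It does, and we locate the change exactly. Suppose that $p\asymp n^\beta$ with $\beta<1$ and that each row of the true covariance matrix has at most $d$ nonzero entries. Suppose also that the nonzero covariances have size at least $\theta\gg\sqrt{\log n/n}$, so that thresholding recovers the graph. With prior inclusion probability $q$, the worst-case threshold for the posterior is
$$n\theta^2\,\frac{\log(1+T^2)}{2T^2}=\log\frac{\sqrt n\,(1-q)}{q},\qquad T=\min(d\theta,\tau).$$
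When the left side is larger, the posterior recovers the graph almost exactly. When it is smaller, the posterior can discard almost every true edge and create a factor of diverging variance, even though the true matrix converges to the identity. We also show that without truncation the usual Frobenius convergence rate $\epsilon_n$ holds uniformly only when it is bounded, and that the error can otherwise be exponential in $\epsilon_n^2$. The results for $\tau=\infty$ hold for both the exact posterior and its Laplace approximation. Restricting the exact posterior to matrices below twice the sample covariance removes the failure without a tuning parameter.

## 1. Introduction

A Gaussian covariance graph records which pairs of variables are marginally dependent. Estimating it amounts to finding the zeros of a covariance matrix. The fitted matrix is often passed on to principal component or discriminant analysis, so both its zeros and its spectrum matter.

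In the frequentist literature, the problem is well understood through thresholding (Bickel and Levina, 2008; Cai and Liu, 2011). If the nonzero covariances are much larger than $\sqrt{\log n/n}$ and $p<n$, thresholding the sample covariance matrix $S$ finds the graph, however many edges it has. If $p/n\to0$, then $S$ is also consistent in the spectral norm.

Bayesian methods usually put independent sparsity priors on the entries and restrict the product to positive definite matrices, as in Wang (2015). Lee, Jo and Lee (2021) obtained the Frobenius rate $\{(p+s_0)\log p/n\}^{1/2}$ for a shrinkage prior, where $s_0$ counts the true edges. Lee et al. (2023) did so for a screened version of that prior. Sung and Lee (2021) obtained the same rate for a point-mass spike and slab prior, and selected the structure by Laplace approximation.

These three rate theorems assume that the rate tends to zero and that the prior confines the eigenvalues to a bounded interval $[1/\tau,\tau]$. All three papers drop the truncation in practice. Sung and Lee also restrict the optimization for the mode to $\Sigma\prec2S$, where it is convex. In other directions, Lee, Lin and Dunson (2021) recovered the graph with pairwise Bayes factors, which avoid the joint posterior, and Carter and Rossell (2026) studied how positive definiteness distorts an entrywise prior.

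In this paper, we ask whether the choices $\tau<\infty$, $\tau=\infty$ and $\Sigma\prec2S$ lead to the same structure. They do not. For example, take the hyperparameter $q\asymp\log p/p^2$ of Sung and Lee, $p\asymp n^\beta$ with $1/2<\beta<1$, and signals of size $n^{-\gamma}$ with $1/4<\gamma<1/2$. The two restricted posteriors recover the graph almost exactly at every degree $d$. The unrestricted posterior and its Laplace approximation do so up to
$$d^2=\frac{1-2\gamma}{1+4\beta}\,n,$$
and beyond this value their sensitivity can tend to zero.

The reason is that the Gaussian likelihood charges only logarithmically for an overestimated eigenvalue. Adding $\theta$ to every entry of a $d\times d$ block costs about $(n/2)\log(d\theta)$ in log likelihood, but it can cancel almost $d^2/2$ covariances. The main work is to show that no perturbation does better to leading order, including perturbations that add edges.

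A related observation is due to Jog and Loh (2015), who showed that the Kullback–Leibler separation of concentration graph models need not grow appreciably with the number of wrong edges. For covariance graphs we determine the cost per edge with its constant and carry it through to the posterior. Our results allow many more edges than observations, a regime excluded by the three rate theorems above. That regime also lies beyond the general theory of the Laplace approximation, which now reaches dimension $o(n)$ (Katsevich, 2024; Katsevich and Katsevich, 2026). We bound the approximate model probabilities directly by a Kac–Rice argument, so we do not need the approximation to be accurate.

Section 2 gives the notation and the prior. Section 3 states the results, and Section 4 works out three examples. Section 5 discusses their scope. Proofs are in the appendices.

## 2. Prior and Preliminaries

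### 2.1 Notations and Preliminaries

A structure $Z$ is a set of pairs $i<j$ in $\{1,\dots,p\}$. Let $L_Z$ be the space of symmetric matrices whose off-diagonal entries vanish outside $Z$. Its dimension is $k_Z=p+|Z|$. Volumes, gradients and Hessians on $L_Z$ are taken in the free entries.

We write $\|\cdot\|_2$ and $\|\cdot\|_F$ for the spectral and Frobenius norms. The set $\mathcal U(\tau)$ consists of the positive definite matrices with eigenvalues in $[1/\tau,\tau]$, and $\mathcal U(\infty)$ is the whole positive definite cone. The positive constants $c,C$ may change from line to line but do not depend on $n$, $Z$ or $\Sigma$.

For a symmetric matrix $A$ and $t>0$, put $\Phi_t(A)=\log\det(I+A^2/t^2)$. Applying concavity to the eigenvalues gives
$$\Phi_t(A)\ge\log\Big(1+\frac{\|A\|_F^2}{t^2}\Big),\qquad \Phi_t(A)\ge\frac{\log(1+T^2/t^2)}{T^2}\,\|A\|_F^2\quad\text{if }\|A\|_2\le T.\tag{1}$$

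We use three known results.

**(F1)** The singular values of an $n\times p$ standard Gaussian matrix, $p\le n$, lie within $2\sqrt p$ of $\sqrt n$ with probability at least $1-2e^{-p/2}$ (Davidson and Szarek, 2001).

**(F2)** If a symmetric $p\times p$ matrix $V$ has independent centered entries on and above the diagonal, bounded by $b$ in absolute value, then $\mathbb E\|V\|_2\le Cb\sqrt p$ (Vershynin, 2018, Section 4.4).

**(F3)** A log-concave probability density on $\mathbb R^k$ with covariance matrix $\Xi$ is bounded by $C^k(\det\Xi)^{-1/2}$, where $C$ is universal. This is the standard form, for log-concave measures, of the slicing theorem of Klartag and Lehec (2025).

### 2.2 Prior Setting

We observe independent $X_1,\dots,X_n\sim N_p(0,\Sigma_0)$, with law $\mathbb P_0$, and put $S=n^{-1}\sum X_iX_i^t$. Let $Z_0$ be the set of nonzero covariances of $\Sigma_0$, and define
$$s_0=|Z_0|,\qquad N=p+s_0,\qquad \epsilon_n=\sqrt{N\log n/n}.$$

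We use the prior of Sung and Lee (2021). Before truncation, the entries are independent. Each off-diagonal entry is zero with probability $1-q$ and is $N(0,v^2)$ otherwise. Each diagonal entry is exponential with rate $\lambda/2$. Put $w=q/(1-q)$. Up to a factor common to all structures, the prior on $L_Z\cap\mathcal U(\infty)$ is
$$\nu_Z(\mathrm d\Sigma)=w^{|Z|}f_Z(\Sigma)\,\mathrm d\Sigma,\qquad f_Z(\Sigma)=\prod_{(i,j)\in Z}N(\sigma_{ij}\mid0,v^2)\prod_{i=1}^p\frac\lambda2e^{-\lambda\sigma_{ii}/2}.$$

We consider the following assumptions.

**(A1)** $p\asymp n^\beta$ with $\beta\in(0,1)$ fixed.

**(A2)** $\Sigma_0\in\mathcal U(\tau_0)$ for a constant $\tau_0>1$, and $\tau=\tau_n\in[2\tau_0,\infty]$.

**(A3)** $v$ and $\lambda$ are positive constants, $q\le1/2$, $\log(1/q)=O(\log n)$ and $qp^2=O(N)$.

Assumption (A3) covers $q\asymp\log p/p^2$ and $q\asymp1/p$. It also allows $q$ to be of the order of the true edge density.

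## 3. Posterior Asymptotics

### 3.1 Posterior and Laplace Approximation

Let $\Lambda(\Sigma)$ be the likelihood at $\Sigma$ divided by the likelihood at $\Sigma_0$. On $L_Z$, the product $\Lambda f_Z$ is proportional to $\exp(-nr_Z/2)$, where
$$r_Z(\Sigma)=\log\det\Sigma+\operatorname{tr}(S\Sigma^{-1})+\frac1{nv^2}\sum_{(i,j)\in Z}\sigma_{ij}^2+\frac\lambda n\operatorname{tr}\Sigma.$$
With $\Omega=\Sigma^{-1}$, its Hessian is the quadratic form
$$H_\Sigma[V,V]=2\operatorname{tr}(S\Omega V\Omega V\Omega)-\operatorname{tr}(\Omega V\Omega V)+\frac2{nv^2}\sum_{i<j}V_{ij}^2,\qquad V\in L_Z.\tag{2}$$

Let $\Sigma_Z^*$ be a measurably chosen minimizer of $r_Z$ over $L_Z\cap\mathcal U(\infty)$. It exists because $S\succ0$ makes $r_Z$ diverge at the boundary and at infinity. The gradient of $r_Z$ is a surjective affine function of $S$. By the parametric form of Sard's theorem, $H_{\Sigma_Z^*}$ is therefore nonsingular almost surely.

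We study three distributions on pairs $(Z,\Sigma)$, each obtained by normalizing a family of measures $\mu_Z$:
$$\begin{aligned}
\Pi_\tau:&\quad \mu_Z=\Lambda\,1_{\mathcal U(\tau)}\,\nu_Z,\\
\Pi_Q:&\quad \mu_Z=\Lambda\,1_{\{\Sigma\prec2S\}}\,\nu_Z,\\
\Pi^*:&\quad \mu_Z=w^{|Z|}\Lambda(\Sigma_Z^*)f_Z(\Sigma_Z^*)\,(4\pi/n)^{k_Z/2}(\det H_{\Sigma_Z^*})^{-1/2}\,\delta_{\Sigma_Z^*}.
\end{aligned}$$
The first is the exact posterior. The second restricts it to the region where the log likelihood is concave (Zwiernik, Uhler and Richards, 2017). The third is the Laplace approximation (21) of Sung and Lee (2021) at $\tau=\infty$, together with their estimator of $\Sigma$ given $Z$.

We say that a property of $(Z,\Sigma)$ holds *overwhelmingly* under $\Pi$ if the set $\mathcal A$ on which it fails satisfies
$$\mathbb P_0\Big\{\Pi(\mathcal A)\le e^{-N}\max_Z\Pi(Z)\Big\}\to1.$$
Such a property of $Z$ holds for the maximum a posteriori (MAP) structure with probability tending to one. Bounds on the Hamming distance to a fixed structure also pass to the median probability model (MPM), whose distance is at most twice the posterior mean distance.

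### 3.2 Threshold for Structure Recovery

For structure recovery we add a condition on the signal.

**(A4)** Each row of $\Sigma_0$ has at most $d$ nonzero entries, and $|\sigma^0_{ij}|\ge\theta$ on $Z_0$, where $\theta\le\tau_0$ and $n\theta^2/\log n\to\infty$.

Under (A1), (A2) and (A4), thresholding $S$ at $\theta/2$ returns $Z_0$ with probability tending to one. Define
$$g=\log\frac{\sqrt n}{w},\qquad \kappa(T)=n\theta^2\,\frac{\log(1+T^2)}{2T^2}.\tag{3}$$
Here $g$ is what the posterior saves by removing one edge, and $\frac12\log n\le g\le C\log n$. The decreasing function $\kappa$ gives the least likelihood cost per removed edge. Put
$$T_n=\min(d\theta,\bar\tau),$$
where $\bar\tau$ equals $\tau$ for $\Pi_\tau$, $4\tau_0$ for $\Pi_Q$, and $\infty$ for $\Pi^*$.

**Theorem 3.1.** *Assume (A1)–(A4), and let $\Pi$ be $\Pi_\tau$, $\Pi_Q$ or $\Pi^*$. If $\liminf\kappa(T_n)/g>1$, then for every $\eta>0$,*
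$$|Z\,\triangle\,Z_0|\le\eta(p+s_0)$$
*holds overwhelmingly under $\Pi$. In particular, this holds at every degree $d$ for $\Pi_Q$, and for $\Pi_\tau$ with bounded $\tau$.*

When $p=O(s_0)$, the conclusion says that the sensitivity tends to one and the false discovery proportion tends to zero. The next theorem shows that the constant $1$ cannot be lowered.

**Theorem 3.2.** *Let $h\le p$ be integers, and assume (A1) and (A3) with $s_0=\binom h2$. Suppose that*
$$n\theta^2/\log n\to\infty,\qquad h\theta^2\to0,\qquad \tau\ge h\theta+2,\qquad \limsup\kappa(h\theta)/g<1.$$
*Then there are matrices $\Sigma_0$ with $s_0$ edges, satisfying (A4) with $d=h$ and $\|\Sigma_0-I\|_2\to0$, such that for every $\eta>0$,*
$$|Z|\le\eta s_0,\qquad \|\Sigma-\Sigma_0\|_F\ge\frac{h\theta}2,\qquad \lambda_{\max}(\Sigma)\ge\sqrt{\frac{n\theta^2}{\log n}}$$
*hold overwhelmingly under both $\Pi_\tau$ and $\Pi^*$.*

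To see that this is a converse, let $d\le p$, $\theta$ and $\tau$ satisfy $n\theta^2/\log n\to\infty$, $\limsup\kappa(T_n)/g<1$ and $T_n\theta\to0$. Then $T_n\to\infty$, and Theorem 3.2 applies with $h=\lfloor(T_n-2)/\theta\rfloor\le d$. The side condition $T_n\theta\to0$ is mild. It follows from $d\theta^2\to0$, and (A2) already limits every row to $1+\tau_0^2/\theta^2$ nonzero entries.

In Theorem 3.2 we have $\|S-I\|_2\to0$ in probability, while the mode at the MAP structure of $\Pi^*$ has a diverging eigenvalue. Thus, at $\tau=\infty$, the constraint $\Sigma\prec2S$ changes the solution of the optimization problem even at the selected structure.

### 3.3 Posterior Convergence Rate

The same mechanism governs estimation, for which no signal condition is needed. Put $\zeta_n=2gN/n$, so that $\zeta_n\asymp\epsilon_n^2$.

**Theorem 3.3.** *Assume (A1)–(A3), and fix $\eta\in(0,1)$.*

*(i) The bound $\|\Sigma-\Sigma_0\|_F\le C\epsilon_n$ holds overwhelmingly under $\Pi_Q$, and under $\Pi_\tau$ with bounded $\tau$. If $\epsilon_n=O(1)$, it also holds under $\Pi^*$ and under every $\Pi_\tau$.*

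*(ii) If $\epsilon_n\to\infty$, then $\|\Sigma-\Sigma_0\|_F\le e^{(1+\eta)\zeta_n}$ holds overwhelmingly under $\Pi_\infty$ and $\Pi^*$.*

*(iii) If $\epsilon_n\to\infty$ and $s_0=\binom h2$ with $h\le p$, there are matrices $\Sigma_0$ with $s_0$ edges and $\|\Sigma_0-I\|_2\to0$ for which*
$$\|\Sigma-\Sigma_0\|_F\ge\min\{e^{\zeta_n},s_0^{1/4}\}^{1-\eta}$$
*holds overwhelmingly under $\Pi_\infty$ and $\Pi^*$. For small $\eta$, this bound is of larger order than $\epsilon_n$.*

Parts (ii) and (iii) match whenever $e^{\zeta_n}\le s_0^{1/4}$. For instance, let $\beta>1/2$, $q\asymp\log p/p^2$ and $s_0\sim\alpha n$ with $0<\alpha(1+4\beta)<1/4$. The error of the truncated posterior is $O(\sqrt{\log n})$, while the worst-case error without truncation is $n^{\alpha(1+4\beta)+o(1)}$.

### 3.4 Cost of Deleting Edges

The constant in (3) comes from the following inequality. In our application $A$ is essentially $\Sigma-\Sigma_0$, $m$ counts deleted edges, and $a$ counts added edges.

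**Proposition 3.1.** *Let $A$ be symmetric and let $d\ge1$ be real. Suppose that row $i$ has at most $d+a_i$ nonzero entries, where $a_i\ge0$ and $\sum a_i=2a$. Suppose also that $|A_{ij}|\ge\theta$ on a graph with $m$ edges and maximum degree at most $d$. Then, for $t>0$, $0<\ell\le d$ and $0\le b\le1$,*
$$\Phi_t(A)\ge\frac{2(1-e^{-\ell})}{d^2}\,\log\Big(1+\frac{d^2\theta^2}{\ell t^2}\Big)\,\big\{(2b-b^2)m-b^2a\big\}.$$

A $d\times d$ block with all entries equal to $\theta$ has $\Phi_1(A)=\log(1+d^2\theta^2)$, $2m=d(d-1)$ and $a=0$. So the inequality is asymptotically an equality as $d$ and $d\theta$ diverge, with $b=1$ and $\ell$ growing slowly.

## 4. Examples

Assume (A1) and (A2) with $\beta>1/2$, and take $q\asymp\log p/p^2$. Then $g\sim(2\beta+\frac12)\log n$. Below, *recovery* means the conclusion of Theorem 3.1 for every admissible $\Sigma_0$. *Failure* means the conclusion of Theorem 3.2 for some admissible $\Sigma_0$.

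- **Example 1. Critical degree.** Let $\theta=n^{-\gamma}$ with $1/4<\gamma<1/2$, and let $d^2\sim\alpha n$. Then $d\theta^2\to0$ and $\kappa(d\theta)\sim(\frac12-\gamma)\alpha^{-1}\log n$. Hence $\Pi_\infty$ and $\Pi^*$ recover if $\alpha<(1-2\gamma)/(1+4\beta)$ and fail if the inequality is reversed. For $p\asymp n^{3/4}$ and $\theta=n^{-1/3}$, the critical degree is $\sqrt{n/12}$.

- **Example 2. Critical signal.** Make no assumption on the degree. By (A2) we may take $d\theta\le2\tau_0^2/\theta$. Substitution in (3) shows that $\Pi_\infty$ and $\Pi^*$ recover when all signals are at least $Cn^{-1/4}$, for a large constant $C$. If $\sqrt{\log n/n}\ll\theta\ll n^{-1/4}$, they fail by Theorem 3.2 with $h=\lceil2\sqrt n\rceil$. Removing the truncation therefore raises the required signal from about $\sqrt{\log n/n}$ to $n^{-1/4}$.

- **Example 3. Slowly growing truncation.** Let $\tau\to\infty$ arbitrarily slowly. Put $T=\min(\tau-2,\log n)$, $\theta^2=T\log n/n$ and $h=\lfloor T/\theta\rfloor$. Then $h\le\sqrt n$, $h\theta^2\to0$ and $\kappa(h\theta)=o(g)$. Hence $\Pi_\tau$ fails for every diverging sequence $\tau$.

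## 5. Discussion

The eigenvalue bound in a spike and slab covariance prior affects what the posterior learns. Without it, the posterior can exchange many true edges for one false factor, and (3) determines when the exchange pays. A fixed $\tau$ prevents the exchange but requires a bound on the true spectrum. The constraint $\Sigma\prec2S$ prevents it without such knowledge.

The threshold is a worst-case statement, and the matrices that attain it have many equal covariances. We prove almost exact recovery, and leave open both exact recovery and the boundary case $\kappa(T_n)/g\to1$. Finally, $\Pi^*$ is defined through global modes. The theorems describe the target distributions, and a local optimizer or a short Markov chain need not reach the structures that they favor.

## Appendix A. Proofs of Theorems 3.1 and 3.2

Throughout the appendices, $n$ is large. We write $\mu$ for the measure on pairs with components $\mu_Z$, and $\mu(Z)$ for the total mass of $\mu_Z$. Put
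$$\delta=(p/n)^{1/4},\qquad E=\Sigma_0^{-1/2}S\Sigma_0^{-1/2}-I,\qquad \mathcal E=\{\|E\|_2\le5\delta^2\}.$$
By (F1), $\mathbb P_0(\mathcal E)\to1$. On $\mathcal E$ we have $S\in\mathcal U(2\tau_0)$.

For $\Sigma\succ0$, let $A=\Sigma-\Sigma_0$ and take the spectral decomposition $\Sigma_0^{-1/2}A\Sigma_0^{-1/2}=\sum x_iu_iu_i^t$. Put $y_i=x_i/(1+x_i)$ and $\phi(y)=-\log(1-y)-y$. Then
$$\log\Lambda(\Sigma)=-K+\frac n2\sum_iy_i\,u_i^tEu_i,\qquad K=\frac n2\sum_i\phi(y_i).\tag{A.1}$$

Split $A=R+B$ and $K=K_R+K_B$, where $R$ collects the terms with $|x_i|>\delta$. By (A.1), $\Lambda(\Sigma)=\Lambda(\Sigma_0+R)\Lambda(\Sigma_0+B)$. Since $\phi(y)\ge c\min(y^2,|y|)$, the terms in $R$ satisfy $|y_i|\le C\phi(y_i)/\delta$. Hence, on $\mathcal E$ and for all $\Sigma$,
$$|\log\Lambda(\Sigma_0+R)+K_R|\le C\delta K_R.\tag{A.2}$$

The function $(e^{-2y}-1+2y)/y^2=4\int_0^1(1-s)e^{-2sy}\,\mathrm ds$ is decreasing and equals $1+e^{-2}$ at $y=1$. Rearranging gives $2\phi(y_i)\ge\log(1+x_i^2/e^2)$. With $t_0=e\tau_0$, it follows that
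$$\Phi_{t_0}(A)\le\frac{4K}n,\qquad \Phi_{t_0}(R)\le\frac{4K_R}n,\qquad \|B\|_F^2\le\frac{CK}n,\qquad \operatorname{rk}R\le\frac{CK}{n\delta^2}.\tag{A.3}$$

Let $\mathcal P$ be the interior of $\mathcal U(n^4)$. Fix a constant $M$, let $D\ge N$, and consider $\Sigma\in\mathcal P$ with $K\le MD\log n$. By (A.3) and (A1),
$$p\,(\operatorname{rk}R)\log n\le CD\delta^2\log^2n=o(D).\tag{A.4}$$
Also $\|R\|_2\le n^5$. Rounding eigenvalues and eigenvectors covers the symmetric matrices of rank at most $r$ and norm at most $n^5$ by $n^{Cpr}$ Frobenius balls of radius $1/n$. So there is a nonrandom set $\mathcal R_D$ of $e^{o(D)}$ symmetric matrices such that every such $\Sigma$ satisfies
$$\|A-R'\|_F^2\le CD\log n/n\quad\text{for some }R'\in\mathcal R_D.\tag{A.5}$$

Define
$$\mathcal G=\{(Z,\Sigma):\ |Z|\le MN,\ \Sigma\in L_Z\cap\mathcal P,\ K\le MN\log n\}.$$
To each pair in $\mathcal G$, attach the first $R'\in\mathcal R_N$ satisfying (A.5), and let
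$$F=\{(i,j)\notin Z_0:\ i<j,\ |R'_{ij}|>\sqrt{\log n/n}\}.$$
The off-diagonal entries of $A$ vanish outside $Z\cup Z_0$, so (A.5) gives $|F|\le CN$. We count the errors of $Z$ by
$$m=|Z_0\setminus Z|,\qquad a=|Z\cap F|,\qquad a'=|Z\setminus(Z_0\cup F)|,$$
and put
$$J=K_R+g(s_0-m+a)+\tfrac12a'\log n.$$

The next three lemmas hold for all three choices of $\mu$ under (A1)–(A3). They are proved in Appendix C.

**Lemma A.1.** *Let $|Z_1|\le N$, and let $\Sigma_1\in L_{Z_1}$ have bounded entries and $\lambda_{\min}(\Sigma_1)\ge1/\tau_0$. For $\Pi_\tau$ and $\Pi_Q$, suppose that on $\mathcal E$ the truncation set contains $\Sigma_1+V$ whenever $V\in L_{Z_1}$ and $\|V\|_2\le\delta$. Then, on $\mathcal E$,*
$$\mu(Z_1)\ge n^{-p/2}\Lambda(\Sigma_1)\,e^{-g|Z_1|-CN}.$$
*In particular, $\mu(Z_0)\ge n^{-p/2}e^{-gs_0-CN}$.*

**Lemma A.2.** *If the constant $M$ is large enough, then $\mu(\mathcal G^c)\le n^{-p/2}e^{-2gN}$ with probability tending to one. For any nonrandom Borel sets $\mathcal A\subset\mathcal G$, with probability tending to one,*
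$$\mu(\mathcal A)\le n^{-p/2}\exp\Big(-\inf_{\mathcal A}J+CN\log\log n\Big).$$

We fix such an $M$. By these two lemmas, $(Z,\Sigma)\in\mathcal G$ holds overwhelmingly.

**Lemma A.3.** *Assume also (A4), and let $T\to\infty$ with $\kappa(T)=O(\log n)$. Uniformly over $b\in[0,1]$ and over pairs in $\mathcal G$ with $\min(d\theta,\|A\|_2)\le T$,*
$$K_R\ge\kappa(T)\{(2b-b^2)m-b^2a\}-o(N\log n).$$

**Proof of Theorem 3.1.** Choose a constant $b\in(0,1)$ with $\kappa(T_n)\ge g/b$ for large $n$. Since $\kappa$ decreases continuously to zero, there is $T\ge T_n$ with $\kappa(T)=g/b$. By (A4), $T\to\infty$.

On $\mathcal E$, the measure $\mu$ is carried by $\{\|A\|_2\le\bar\tau\}$, so we may restrict attention to pairs covered by Lemma A.3. For these,
$$\begin{aligned}
J&\ge gs_0+g(1-b)(m+a)+\tfrac12a'\log n-o(N\log n)\\
&\ge gs_0+\tfrac12(1-b)\,|Z\triangle Z_0|\log n-o(N\log n).
\end{aligned}$$
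By Lemmas A.1 and A.2, the pairs in $\mathcal G$ with $|Z\triangle Z_0|>\eta N$ have mass at most $e^{-cN\log n}\mu(Z_0)$ with probability tending to one.

If $\bar\tau$ is bounded, then $\kappa(T_n)\ge cn\theta^2$, so $\kappa(T_n)/g\to\infty$. This gives the last assertion. $\square$

**Proof of Theorem 3.2.** Put $T=h\theta$ and $\kappa=\kappa(T)$. Choose $c_0\in(0,1)$ with $\kappa\le(1-c_0)g$ for large $n$. Since $n\theta^2/g\to\infty$, we have $T\to\infty$. The inequality $\kappa\le g$ then gives $h^2\ge cn/\log n$, and hence $N\sim s_0$.

Let $\rho=(h\theta^2)^{1/4}\to0$. For $i<j\le h$, take independent Bernoulli$(\rho)$ variables $\xi_{ij}$ and put $W_{ij}=W_{ji}=\xi_{ij}/\rho-1$. Set all other entries of $W$ to zero. By (F2) and Markov's inequality, there is a realization with
$$\|W\|_2\le C\sqrt h/\rho,\qquad \sum\xi_{ij}\le3\rho s_0.$$
Fix it, let $\mathbf e$ be the indicator vector of $\{1,\dots,h\}$, and define
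$$\Sigma_0=I+\theta W,\qquad \Sigma_1=\Sigma_0+\theta\mathbf e\mathbf e^t.$$
Then $\|\Sigma_0-I\|_2\le C\rho$. All $s_0$ covariances in the block have absolute value at least $\theta$, so (A2) and (A4) hold. The structure $Z_1$ of $\Sigma_1$ has at most $3\rho s_0$ edges.

For $\Sigma_1$, the only nonzero $x_i$ is $\theta\mathbf e^t\Sigma_0^{-1}\mathbf e\sim T$. Thus $B=0$ and $K_R\sim(n/2)\log T\sim\kappa s_0$. Since $\tau\ge T+2$, Lemma A.1 applies to $\Sigma_1$. Together with (A.2), it gives on $\mathcal E$
$$\mu(Z_1)\ge n^{-p/2}\exp\{-\kappa s_0-o(N\log n)\}.\tag{A.6}$$

On the other hand, $|Z|=s_0-m+a+a'$. Lemma A.3 with $b=1$ gives, throughout $\mathcal G$,
$$\begin{aligned}
J&\ge\kappa s_0+(g-\kappa)(s_0-m+a)+\tfrac12a'\log n-o(N\log n)\\
&\ge\kappa s_0+\tfrac12c_0|Z|\log n-o(N\log n).
\end{aligned}$$
Lemma A.2 and (A.6) show that $|Z|\le\eta s_0$ holds overwhelmingly.

We may assume $\eta\le1/2$. Then $m\ge s_0/2$, so $\|A\|_F^2\ge2m\theta^2\ge T^2/4$. Finally, put $\omega=n\theta^2/\log n$. If $\lambda_{\max}(\Sigma)<\sqrt\omega$, then $\|A\|_2\le\sqrt\omega$, and (1) and (A.3) give
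$$K\ge\tfrac12m\log n\,\log(1+\omega/t_0^2).$$
This exceeds $MN\log n$ for large $n$, which is impossible in $\mathcal G$. $\square$

## Appendix B. Proof of Theorem 3.3

(i) On $\mathcal G$, (A.3) gives $\Phi_{t_0}(A)\le4M\epsilon_n^2$. In each listed case $\|A\|_2$ is bounded, either by the truncation or by the first inequality in (1). The second inequality in (1) then gives $\|A\|_F^2\le C\epsilon_n^2$.

(ii) Since $J\ge K_R$, Lemmas A.1 and A.2 show that $K_R\le(1+\eta/2)gN$ holds overwhelmingly. By (1) and (A.3),
$$\|A\|_F\le\|R\|_F+\|B\|_F\le t_0e^{(1+\eta/2)\zeta_n}+C\epsilon_n\le e^{(1+\eta)\zeta_n}.$$

(iii) We may decrease $\eta$ so that $\beta(1+\eta)<1$. Since $\epsilon_n\to\infty$, we have $N\sim s_0$ and $\zeta_n\sim gh^2/n$. Put
$$T=2\min\{e^{\zeta_n},s_0^{1/4}\}^{1-\eta},\qquad \theta=T/h.$$
Then $h\theta^2\le4h^{-\eta}\to0$ and
$$\kappa(T)=\frac{n\log(1+T^2)}{2h^2}\le(1-\eta+o(1))g.$$
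Both $e^{2(1-\eta)\zeta_n}/\zeta_n$ and $h^{1-\eta}/\zeta_n\asymp n/(h^{1+\eta}\log n)$ diverge. Hence $n\theta^2/\log n\asymp T^2/\zeta_n\to\infty$, which also shows that $T\gg\epsilon_n$. Theorem 3.2 now gives $\|A\|_F\ge T/2$. $\square$

## Appendix C. Proofs of auxiliary results

**Lemma C.1.** *There is an event $\mathcal F\subset\mathcal E$ with $\mathbb P_0(\mathcal F)\to1$ on which*
$$\log\Lambda(\Sigma)\le-K/2+Ck_Z\log n\qquad\text{for all }Z\text{ and all }\Sigma\in L_Z\cap\mathcal P.$$

**Proof.** Fix $\Sigma$ and put $\xi=(n/2)\sum_{|x_i|\le\delta}y_iu_i^tEu_i$. The variables $n(1+u_i^tEu_i)$ are independent $\chi_n^2$. Since $\phi(y/4)/\phi(y)\to1/16$ as $y\to0$,
$$\log\mathbb E_0e^{\xi/4}=\frac n2\sum_{|x_i|\le\delta}\phi(y_i/4)\le K_B/8.$$
Thus $\mathbb P_0(\xi>K_B/2+z)\le e^{-z/4}$. With (A.2), this gives
$$\mathbb P_0\big(\mathcal E\cap\{\log\Lambda(\Sigma)>-K/2+z\}\big)\le e^{-z/4}.$$

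On $\mathcal E$, the function $\log\Lambda+K/2$ is $n^C$-Lipschitz on the convex set $\mathcal P$. Its supremum over $L_Z\cap\mathcal P$ is therefore within $1$ of its maximum over a fixed net of size $n^{Ck_Z}$. There are at most $p^{2j}$ structures with $j$ edges. A union bound with $z=C'k_Z\log n$ and $C'$ large completes the proof. $\square$

**Lemma C.2.** *For each of the three choices of $\mu$, every $Z$, and every Borel set $\mathcal A\subset L_Z\cap\mathcal P$, the expectation $\mathbb E_0[1_{\mathcal F}\mu_Z(\mathcal A)]$ is bounded by each of*
$$\int_{\mathcal A}\exp\{-K/2+Ck_Z\log n\}\,\mathrm d\nu_Z,\tag{C.1}$$
$$\int_{\mathcal A}\exp\{-(1-C\delta)K_R+Ck_Z+Cp(\operatorname{rk}R)\log n\}\,\mathrm d\nu_Z.\tag{C.2}$$

**Proof.** Write $k=k_Z$. By Lemma C.1 and (A.2), on $\mathcal F$ we have $\Lambda(\Sigma)\le\psi(\Sigma)\Lambda(\Sigma')$ throughout $L_Z\cap\mathcal P$, for either of the nonrandom choices
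$$(\psi,\Sigma')=\big(e^{-K/2+Ck\log n},\,\Sigma_0\big),\qquad (\psi,\Sigma')=\big(e^{-(1-C\delta)K_R},\,\Sigma_0+B\big).$$
Since $\mathbb E_0\Lambda(\Sigma')=1$, Tonelli's theorem proves the lemma for $\Pi_\tau$ and $\Pi_Q$.

For $\Pi^*$, we adapt the upper bound in the Kac–Rice formula (Azaïs and Wschebor, 2009). By outer regularity, it suffices to treat sets $\mathcal A$ that are open in $L_Z$. Let $\Gamma(\Sigma)=\nabla r_Z(\Sigma)$, and let $\mathrm{vol}_\rho$ be the volume of a ball of radius $\rho$ in $\mathbb R^k$. By the inverse function theorem, the part of $\{|\Gamma|<\rho\}$ near $\Sigma_Z^*$ has volume asymptotic to $\mathrm{vol}_\rho/\det H_{\Sigma_Z^*}$ as $\rho\downarrow0$. Consequently,
$$\mu_Z(\mathcal A)\le\Big(\frac{4\pi}n\Big)^{k/2}\liminf_{\rho\downarrow0}\frac1{\mathrm{vol}_\rho}\int_{\mathcal A\cap\{H_\Sigma\succ0,\ |\Gamma|<\rho\}}\Lambda\,(\det H_\Sigma)^{1/2}\,\mathrm d\nu_Z.\tag{C.3}$$

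Fix $\Sigma\in L_Z\cap\mathcal P$, and put $j=\min(k,p\operatorname{rk}R)$ and $\Omega_B=(\Sigma_0+B)^{-1}$. The matrix $\Omega-\Omega_B$ has the rank of $R$. Hence
$$L'=\{V\in L_Z:V(\Omega-\Omega_B)=0\}$$
has codimension at most $j$. On $L'$, we may replace $\Omega$ in (2) by $\Omega_B\in\mathcal U(2\tau_0)$. So, on $\mathcal E$, the form $H_\Sigma$ is at most $C\|V\|_F^2$ on $L'$ and at most $n^C\|V\|_F^2$ on $L_Z$. By the Courant–Fischer theorem,
$$\det H_\Sigma\le C^kn^{Cj}\qquad\text{whenever }H_\Sigma\succ0.\tag{C.4}$$

Now let the data have covariance $\Sigma'\in\mathcal U(2\tau_0)$. Since $n\ge p+1$, the Wishart law of $S$ is log-concave, and so is the law of its affine image $\Gamma(\Sigma)$. The covariance form of $\Gamma(\Sigma)$ is
$$V\mapsto\frac2n\operatorname{tr}\{(\Sigma'\Omega V\Omega)^2\}\ge\frac cn\|\Omega V\Omega\|_F^2.$$
This is at least $(c/n)\|V\|_F^2$ on $L'$ and at least $n^{-C}\|V\|_F^2$ on $L_Z$. Its determinant is therefore at least $(c/n)^kn^{-Cj}$. By (F3),
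$$\mathbb E_0\big[\Lambda(\Sigma')1_{\{|\Gamma|<\rho\}}\big]=\mathbb P_{\Sigma'}(|\Gamma|<\rho)\le\mathrm{vol}_\rho\,C^kn^{k/2+Cj}.\tag{C.5}$$

Multiply (C.3) by $1_{\mathcal F}$ and take expectations. Fatou's lemma, (C.4) and (C.5) give
$$\mathbb E_0[1_{\mathcal F}\mu_Z(\mathcal A)]\le C^k\int_{\mathcal A}\psi\,n^{Cj}\,\mathrm d\nu_Z.$$
The two choices of $\psi$ yield (C.1) and (C.2). $\square$

**Proof of Lemma A.1.** Put $k=k_{Z_1}\le2N$. Consider the box of matrices $V\in L_{Z_1}$ with free entries in $[-n^{-1/2},n^{-1/2}]$. By (F2), the set $\mathcal V$ of its points with $\|V\|_2\le\delta$ has at least half its volume. Also $\mathcal V=-\mathcal V$. On $\mathcal E$, (2) and Taylor's theorem give
$$\log(\Lambda f_{Z_1})(\Sigma_1+V)\ge\log(\Lambda f_{Z_1})(\Sigma_1)+l(V)-CN,\qquad V\in\mathcal V,$$
where $l$ is linear. By symmetry, $\int_{\mathcal V}e^{l(V)}\mathrm dV\ge\operatorname{vol}(\mathcal V)\ge n^{-k/2}$. Since $f_{Z_1}(\Sigma_1)\ge e^{-CN}$ and $w^{|Z_1|}n^{-k/2}=n^{-p/2}e^{-g|Z_1|}$, the bound follows for $\Pi_\tau$ and $\Pi_Q$.

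For $\Pi^*$, the value of $\Lambda f_{Z_1}$ at the mode is at least its value at $\Sigma_1$. It remains to show that $\det H\le C^k$ at the mode. Stationarity in $\sigma_{ii}$ gives
$$\Omega_{ii}+\lambda/n=(\Omega S\Omega)_{ii}\ge\Omega_{ii}^2/(2\tau_0).$$
The positive definite matrices $\Omega$ and $\Omega S\Omega$ thus have bounded diagonals, and hence bounded entries. By (2), the diagonal of $H$ is bounded. Hadamard's inequality gives the claim.

Finally, $\Sigma_1=\Sigma_0$ satisfies the hypotheses by (A2) and the definition of $\mathcal E$. $\square$

**Proof of Lemma A.2.** We repeatedly use the consequence of (A3) that
$$\sum_Zw^{|Z|}\le e^{wp^2}\le e^{CN}.\tag{C.6}$$

First consider $\Sigma\notin\mathcal P$, and work on $\mathcal E$. By (A.1) and (A.2), $\Lambda\le\exp(np-K_R/2)$. If $\lambda_{\min}(\Sigma)\le n^{-4}$, then $K_R\ge cn^5$. The set $\{\lambda_{\max}(\Sigma)\ge n^4\}$ has prior mass at most $e^{CN-\lambda n^4/4}$, by (C.6) and the exponential prior on the diagonal. Thus $\mu(\Sigma\notin\mathcal P)\le e^{-n^3}$ for $\Pi_\tau$ and $\Pi_Q$.

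For $\Pi^*$, the eigenvalues $z_i$ of $\Sigma_Z^*$ satisfy
$$\sum_i\Big(\log z_i+\frac1{2\tau_0z_i}+\frac{\lambda z_i}n\Big)\le r_Z(\Sigma_Z^*)\le r_Z(I)\le Cp.$$
Each summand is at least $-C$, so $c/p\le z_i\le Cnp$. Hence every mode lies in $\mathcal P$.

Next, put $N_Z=N+|Z|$. By (C.1) and (C.6), the pairs with $\Sigma\in\mathcal P$ and $K>M_1N_Z\log n$ have expected mass on $\mathcal F$ at most $n^{-M_1N/4}$, provided that the constant $M_1$ is large.

For any fixed $M_1$, let $\mathcal A\subset L_Z\cap\mathcal P$ satisfy $K\le M_1N_Z\log n$. By (A.5), it is covered by $e^{o(N_Z)}$ Frobenius balls of radius $C\sqrt{N_Z\log n/n}$. Each ball meets $L_Z$ in a set of volume at most
$$\Big(\frac{CN_Z\log n}{nk_Z}\Big)^{k_Z/2}\le n^{-k_Z/2}e^{CN_Z\log\log n}.$$
We also have $f_Z\le C^{k_Z}$ and $\delta K_R=o(N_Z)$. Therefore (C.2) and (A.4) give
$$\mathbb E_0[1_{\mathcal F}\mu_Z(\mathcal A)]\le n^{-p/2}\exp\Big(-g|Z|-\inf_{\mathcal A}K_R+CN_Z\log\log n\Big).\tag{C.7}$$

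Since $e^{-g}=wn^{-1/2}$, the sum of (C.7) over $|Z|>M_2N$, where $M_2\ge1$, is at most $n^{-p/2}e^{CN}n^{-M_2N/4}$. Choose $M_1$ and $M_2$ large, and take $M\ge M_1(1+M_2)$. As $g=O(\log n)$, Markov's inequality proves the first assertion.

For the second assertion, partition $\mathcal A\subset\mathcal G$ according to $R'$ and $Z$. Apply (C.7) to each part, using
$$g|Z|+K_R=J+a'\log(1/w).$$
There are $e^{o(N)}$ choices of $R'$. For each one that occurs, $|Z_0\cup F|\le CN$, so there are at most $2^{CN}$ choices of $Z\cap(Z_0\cup F)$. By (C.6), the sum of $w^{a'}$ over the remaining part of $Z$ is at most $e^{CN}$. Summing and applying Markov's inequality completes the proof. $\square$

**Proof of Lemma A.3.** Put $t=\log T\to\infty$. Let $\tilde A=R+\tilde B$ be symmetric with $\|\tilde B\|_F\le C\epsilon_n$. Then $\tilde A^2\preceq2R^2+2\tilde B^2$. Monotonicity and concavity of $\log\det$, followed by (A.3), give
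$$\frac n4\Phi_t(\tilde A)\le\frac n4\log\det\Big(I+\frac{2R^2}{t^2}\Big)+\frac{n\|\tilde B\|_F^2}{2t^2}\le K_R+o(N\log n).\tag{C.8}$$

If $\|A\|_2\le T$, take $\tilde A=A$. Since $\|A\|_F^2\ge2m\theta^2$, (1) bounds the left side of (C.8) below by $(1-o(1))\kappa(T)m$. This suffices, because $2b-b^2\le1$ and $\kappa(T)m=O(N\log n)$.

If $d\theta\le T$, obtain $\tilde A$ from $A$ by setting to zero the entries on the $a'$ edges of $Z\setminus(Z_0\cup F)$. By (A.5) and the definition of $F$,
$$\|A-\tilde A\|_F^2\le2\|A-R'\|_F^2+4a'\log n/n\le C\epsilon_n^2.$$
So (C.8) applies. The off-diagonal support of $\tilde A$ lies in $Z_0\cup(Z\cap F)$, and $|\tilde A_{ij}|\ge\theta$ on $Z_0\setminus Z$. Apply Proposition 3.1 with $T/\theta\ge d$ in place of $d$ and with $\ell=t\le T/\theta$. This gives
$$\frac n4\Phi_t(\tilde A)\ge(1-e^{-t})\,\frac{n\theta^2\log(1+T^2/t^3)}{2T^2}\,\{(2b-b^2)m-b^2a\}.$$
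The coefficient of the braces is $(1+o(1))\kappa(T)$, and the expression in braces is $O(N)$. The lemma follows. $\square$

## Appendix D. Proof of the proposition from Section 3.4

**Proof of Proposition 3.1.** We combine column sampling with the random ordering used in the proof of the Caro–Wei bound (Alon and Spencer, 2016). By scaling, assume $t=1$. Let $c_j$ be the columns of $A$, and let $m_i\le d$ be the degrees in the given graph.

Keep each column independently with probability $\rho=\ell/d$, and arrange the kept columns in a uniformly random order. Since $\sum c_jc_j^t=A^2$, concavity gives
$$\Phi_1(A)\ge\mathbb E\log\det\Big(I+\rho^{-1}\sum_{j\text{ kept}}c_jc_j^t\Big).\tag{D.1}$$

Let $Y_j$ count the neighbors $i$ of $j$ for which $c_j$ is the first kept column with a nonzero entry in row $i$. Thus $0\le Y_j\le d$, and $Y_j=0$ if $j$ is not kept.

Add the kept columns to $I$ in order, and let $G$ be the matrix just before $c_j$ is added. It is block diagonal, with an identity block on the rows where all earlier columns vanish. The log determinant therefore increases by
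$$\log\big(1+\rho^{-1}c_j^tG^{-1}c_j\big)\ge\log\Big(1+\frac{\theta^2Y_j}\rho\Big)\ge\frac{Y_j}d\log\Big(1+\frac{d^2\theta^2}\ell\Big).\tag{D.2}$$

Suppose that row $i$ has $k_i\ge1$ nonzero entries. A given one of them belongs to the first kept column meeting that row with probability
$$\frac{1-(1-\rho)^{k_i}}{k_i}\ge\frac{1-e^{-\rho k_i}}{k_i}\ge\frac{1-e^{-\ell}}{d+a_i}.$$
The last step uses $k_i\le d+a_i$ and the fact that $(1-e^{-\rho x})/x$ is decreasing. Since $1/z\ge2b-b^2z$ for $z>0$, and $m_i\le d$,
$$\mathbb E\sum_jY_j\ge\frac{1-e^{-\ell}}d\sum_i\frac{m_i}{1+a_i/d}\ge\frac{2(1-e^{-\ell})}d\{(2b-b^2)m-b^2a\}.$$
Combining this with (D.1) and (D.2) proves the proposition. $\square$
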